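# A short proof of optimal estimation of the Hurst parameter in additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional Brownian motion with Hurst index $H\in(0,1)$ is sampled with mesh $1/n$ in Gaussian noise of fixed size. Szymanski proved that a two-step pre-averaged Whittle estimator of $H$ is asymptotically normal at rate $n^{-1/(4H+2)}$, with explicit variance, and that this rate is minimax. We give a short, self-contained proof of both statements, for the same estimator and under the same hypotheses. The central limit theorem rests on one elementary double integral, and the lower bound on Taylor's formula for the exponential. No limit theorem for Toeplitz traces and no wavelet expansion is used. The same integral gives the LAN property for fast decaying noise.

## 1. Introduction

### 1.1. Setting

The fractional Brownian motion $W^H$, $0<H<1$, is the centred Gaussian process with
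$$\operatorname{Cov}(W^H_t,W^H_s)=\kappa_H\int_{\mathbb R}\frac{(e^{itx}-1)(e^{-isx}-1)}{|x|^{1+2H}}\,dx,\qquad \kappa_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.\tag{1}$$
This is the spectral form of its usual covariance [ST94, Proposition 7.2.8]. The data are
$$Z_i=\sigma W^H_{i/n}+\tau\xi_i,\qquad 0\le i\le n,\tag{2}$$
where $\tau>0$ is known and the $\xi_i$ are independent standard Gaussian variables, independent of $W^H$. The unknown pair $(H,\sigma)$ lies in $\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty)$. We fix an interior point $(H_0,\sigma_0)$.

We write $\langle\psi\rangle=\frac1{2\pi}\int_{-\pi}^\pi\psi$. A stationary sequence has spectral density $g$ if its covariance at lag $j$ is $\langle ge^{ij\lambda}\rangle$. Spectral densities and test functions are real and even, and we describe them on $(0,\pi]$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Positive constants $c,C$ do not depend on $n$.

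### 1.2. Main results and organization of the paper

The main result of [Szy22] consists of its Theorems 5 and 6. The first is a central limit theorem for an estimator of $(H,\sigma)$ in model (2), with rates $n^{-1/(4H+2)}$ and $n^{-1/(4H+2)}\log n$. The second says that neither rate can be improved. They are Theorems 3 and 4 below. Three arguments shorten the proof.

- **The score.** The periodogram divided by the true spectral density is compared with a white noise periodogram. One double integral controls the bias, the variance and the Lyapunov condition. It replaces the trace theorem and the Fourier coefficient estimates that [Szy22] imports from [FTW19].
- **Consistency.** The term of the contrast that may diverge is nonnegative, so it can be truncated. This replaces a division of the parameter set into five regions.
- **The lower bound.** We bound the Fisher information along a path of parameters. High frequencies have little variance, and low frequencies span few dimensions. This replaces the wavelet construction and the transformation of the probability space imported from [GH07].

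Section 2 states a central limit theorem for Whittle estimators in triangular arrays (Theorem 1) and the LAN property (Theorem 2). Section 3 states the main result. Sections 4 to 7 contain the proofs. Theorem 2 and Section 5 are a by-product and are not needed for the main result.

### 1.3. Relation to other works

Gloter and Hoffmann [GH07] found the minimax rate for $H>1/2$. The two hypotheses in our lower bound are essentially theirs. The estimator and its randomised tuning are due to Szymanski [Szy22]. The rescaling of the contrast comes from Fukasawa, Takabatake and Westphal [FTW19], whose analysis builds on Fox and Taqqu [FT87].

Szymanski and Takabatake [ST23] and Chong and Mies [CM25] later proved the LAN property for non-vanishing noise. This gives the lower bound with its sharp constant, attained by other estimators. We do not reprove these sharper results. The likelihood approach requires approximating traces of products of Toeplitz matrices and their inverses. It also uses a norm bound whose classical proof had a gap, repaired in [CM25] and [Tak26]. Neither tool is needed here.

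Our arguments have classical antecedents. Comparison with a white noise periodogram is Bartlett's approximation, developed under long memory in [BGK07] and [GK13]. Hilbert–Schmidt bounds for commutators with a projection are a standard route to Szegő theorems [LS96]. Hannan [Han73] proves consistency by bounding the contrast from below by a regularised one. The trace estimated in Section 7 is a variant of the effective dimension of kernel regression [Zha05], and its bound is a crude form of the time–bandwidth principle [LP62].

## 2. Noise no larger than the signal

### 2.1. Construction of the model

For $\theta=(H,v)\in[H_-,H_+]\times(0,\infty)$ and $n\in\mathbb N\cup\{\infty\}$, let
$$g^n_\theta=vf^n_H+\rho_nl,\qquad\rho_n\ge0.$$
We observe $N=N(n)\to\infty$ consecutive terms $Y_1,\dots,Y_N$ of a centred stationary Gaussian sequence with spectral density $g^n_{\theta_0}$, where $\theta_0=(H_0,v_0)$.

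**Assumption 1.** The following hold, with constants independent of $n$, $H$ and $\lambda$.

- $(H_1)$ $c\lambda^{-\alpha(H)}\le f_H^n\le C\lambda^{-\alpha(H)}$, where $\alpha:[H_-,H_+]\to(-1,1)$ is continuous and strictly increasing.
- $(H_2)$ For $i\le1$ and $j\le2$, $\partial_\lambda^i\partial_H^jf^n_H$ is continuous in $(H,\lambda)$, and $|\partial_\lambda^i\partial_H^jf^n_H|\le C_\varepsilon\lambda^{-\alpha(H)-i-\varepsilon}$ for every $\varepsilon>0$.
- $(H_3)$ $\rho_n\to\rho_\infty<\infty$, and $\partial_H^jf^n\to\partial_H^jf^\infty$ locally uniformly on $[H_-,H_+]\times(0,\pi]$ for $j\le2$.
- $(H_4)$ $l$ is nonnegative and $C^1$ on $[0,\pi]$, with $l(0)=0$.
- $(H_5)$ $\partial_H\log f^\infty_{H_0}$ is not constant in $\lambda$.

Let $\nabla$ be the gradient in $\theta$. By $(H_5)$, the matrix
$$F=\big\langle\nabla\log g^\infty_{\theta_0}\,(\nabla\log g^\infty_{\theta_0})^\top\big\rangle$$
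is positive definite.

### 2.2. Construction of the estimator

Let $\widehat\theta_n$ be any measurable minimiser, over a compact set $K_n\subset[H_-,H_+]\times(0,\infty)$, of the Whittle contrast
$$\mathcal U_n(\theta)=\Big\langle\log g^n_\theta+\frac{I_N}{g^n_\theta}\Big\rangle,\qquad I_N(\lambda)=\frac1N\Big|\sum_{j=1}^NY_je^{ij\lambda}\Big|^2.\tag{3}$$

**Assumption 2.** For every $M$, the set $K_n$ eventually contains the ball of centre $\theta_0$ and radius $M/\sqrt N$. Moreover, either $l\ge c\lambda^2$, or $v\ge c\rho_n$ on $K_n$.

**Theorem 1.** *Under Assumptions 1 and 2, $\sqrt N(\widehat\theta_n-\theta_0)\to\mathcal N(0,2F^{-1})$ in distribution.*

### 2.3. The LAN property

Let $P^n_\theta$ be the law of $(Y_1,\dots,Y_N)$ when the spectral density is $g_\theta^n$.

**Theorem 2.** *Under Assumption 1 and under $P^n_{\theta_0}$, there are random vectors $\zeta_n\to\mathcal N(0,F/2)$ such that, whenever $u_n\to u$ in $\mathbb R^2$,*
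$$\log\frac{dP^n_{\theta_0+u_n/\sqrt N}}{dP^n_{\theta_0}}=u^\top\zeta_n-\tfrac14u^\top Fu+o_P(1).$$

These theorems also cover the fast decaying regime of [Szy22]. There the spectral density is $\sigma^2n^{-2\gamma(H)}f_H+\tau_n^2l$, with $\gamma$ strictly increasing and $\tau_nn^{\gamma(H_+)}$ bounded. Multiplying the data by $n^{\gamma(H_0)}$ gives our model with
$$N=n,\qquad v=\sigma^2n^{2\gamma(H_0)-2\gamma(H)}\ge c\rho_n,\qquad\rho_n=\tau_n^2n^{2\gamma(H_0)}\to0.$$
This change of variables yields Theorems 1 and 3 of [Szy22], provided Assumption 1 holds and, for the LAN property, $\gamma$ is $C^2$. The smoothness required of $l$ and $\gamma$ is not listed in that paper, although its proofs use it. It holds for fractional Brownian motion in white noise.

## 3. Non-vanishing noise

### 3.1. Construction of the estimator

We return to model (2) and describe the estimator of [Szy22]. Given a block length $k$, put $N=\lfloor n/k\rfloor-1$ and form the differences of consecutive block averages,
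$$Y_i=\frac1k\sum_{p=0}^{k-1}\big(Z_{ik+p}-Z_{(i-1)k+p}\big),\qquad1\le i\le N.$$
Set
$$l(\lambda)=2(1-\cos\lambda),\qquad\chi_k(x)=\Big|\frac1k\sum_{p=0}^{k-1}e^{ipx/k}\Big|^2,\qquad\chi_\infty(x)=\Big|\int_0^1e^{isx}ds\Big|^2.$$
By (1), the signal part of $Y$ has covariance $\nu^2\kappa_H\int_{\mathbb R} e^{ijx}l(x)\chi_k(x)|x|^{-1-2H}dx$ at lag $j$, where $\nu=\sigma(k/n)^H$. So $Y$ has spectral density $\nu^2f_{H,k}+\tau^2l/k$, with
$$f_{H,k}(\lambda)=2\pi\kappa_H\,l(\lambda)\sum_{j\in\mathbb Z}\frac{\chi_k(\lambda+2\pi j)}{|\lambda+2\pi j|^{1+2H}}.\tag{4}$$
Formula (4) also defines $f_{H,\infty}$.

For $h\in[H_-,H_+]$, let $(\widehat H(k,h),\widehat\nu(k,h))$ minimise the Whittle contrast of this spectral density over
$$[H_-,h]\times[\sigma_-(k/n)^{H_+},\ \sigma_+(k/n)^{H_-}],$$
and put $\widehat\sigma(k,h)=\widehat\nu(k,h)(n/k)^{\widehat H(k,h)}$.

The pilot estimator is $\widehat H_n=\widehat H(k,H_+)$ with $k\sim n^{2H_+/(2H_++1)}$, and we set $a_n=n^{1/(4H_++2)}$. Any other pilot and sequence $a_n$ for which $a_n(\widehat H_n-H_0)$ is tight may be used instead.

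Take numbers $q=q(n)>0$, positive integers $m=m(n)$, and a variable $U$ uniform on $[0,1]$ and independent of the data. With $\Delta=H_+-H_-$, define
$$\widehat h_n=H_-+\frac\Delta m\Big\lceil\frac m\Delta(\widehat H_n-H_-+q)+U\Big\rceil,\qquad \widehat k_n=\big\lfloor n^{2\widehat h_n/(2\widehat h_n+1)}\big\rfloor.\tag{5}$$
The final estimators are $\widehat H_n^{\rm opt}=\widehat H(\widehat k_n,\widehat h_n)$ and $\widehat\sigma_n^{\rm opt}=\widehat\sigma(\widehat k_n,\widehat h_n)$. Their definition on the event $\widehat h_n>H_+$ is immaterial, since its probability will tend to zero.

For $\gamma\ge0$, write $f=f_{H_0,\infty}$, $\dot f=\partial_Hf_{H_0,\infty}$, $f^*=(\sigma_0^2f+\gamma\tau^2l)^2$ and
$$V(\gamma)=\frac{2}{\sigma_0^4}\cdot\frac{\langle f^2/f^*\rangle}{\langle f^2/f^*\rangle\langle\dot f^2/f^*\rangle-\langle f\dot f/f^*\rangle^2}.$$
With integrals in place of means, the factor $2$ becomes the factor $4\pi$ of [Szy22].

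**Theorem 3** ([Szy22, Theorem 5]). *Assume that $q\log n\to\delta^*\in(0,\infty)$, $m/\log n\to\infty$ and $m/a_n\to0$. Put $\gamma^*=e^{-2\delta^*/(2H_0+1)}$. Then, under $\mathbb P^n_{H_0,\sigma_0}$,*
$$n^{\frac1{4H_0+2}}\Big(\widehat H^{\rm opt}_n-H_0,\ \frac{\widehat\sigma_n^{\rm opt}-\sigma_0}{\log n}\Big)\longrightarrow(\gamma^*)^{-\frac1{4H_0+2}}\Big(X,\ \frac{\sigma_0X}{2H_0+1}\Big)$$
*in distribution, where $X\sim\mathcal N(0,V(\gamma^*))$.*

### 3.2. Optimality

**Theorem 4** ([Szy22, Theorem 6]). *There is $c>0$ such that, for all large $n$ and all estimators $\widehat H$ and $\widehat\sigma$,*
$$\sup_{(H,\sigma)\in\Theta}\mathbb P^n_{H,\sigma}\Big(n^{\frac1{4H+2}}|\widehat H-H|\ge c\Big)\ge\frac14,\qquad\sup_{(H,\sigma)\in\Theta}\mathbb P^n_{H,\sigma}\Big(\frac{n^{\frac1{4H+2}}}{\log n}|\widehat\sigma-\sigma|\ge c\Big)\ge\frac14.$$

The proof applies unchanged to any $n+1$ deterministic sampling times in $[0,1]$.

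## 4. Proof of Theorem 1

### 4.1. Outline of the proof

Write $g=g^n_{\theta_0}$ and $J_n=I_N/g$. We first prove a central limit theorem for integrals of $J_n$. Consistency and the convergence of the Hessian follow from it, and Taylor's formula concludes.

Put $\alpha=\alpha(H_0)$ and $r=(1-|\alpha|)/20$. Call a sequence of $C^1$ functions $\varphi_n$ on $(0,\pi]$ *tame* if
$$|\varphi_n(\lambda)|+\lambda|\varphi_n'(\lambda)|\le C\lambda^{-r}.$$
Since $l+\lambda|l'|\le C\lambda\le Cf^n_H$, Assumption 1 gives, uniformly for $\theta$ near $\theta_0$,
$$g^n_\theta\asymp\lambda^{-\alpha(H)},\qquad|(\lambda\partial_\lambda)^i\nabla^jg_\theta^n|\le C_\varepsilon\lambda^{-\varepsilon}g^n_\theta\quad(i\le1,\ j\le2).\tag{6}$$
In particular, $\log g$ and the components of $\nabla\log g^n_{\theta_0}$ are tame.

### 4.2. Behaviour of the score function

We work in $L^2([-\pi,\pi],d\lambda/2\pi)$ and identify functions with multiplication operators. Double integrals are taken against $dx\,dy/4\pi^2$. Let $P$ be the orthogonal projection onto the span of $e^{ij\lambda}$, $1\le j\le N$. Its kernel is $D(x-y)$, where $D(x)=\sum_{j=1}^Ne^{ijx}$. Put
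$$R=g^{-1/2}Pg^{1/2}.$$
For tame $\varphi$, the functions $(1+\varphi^2)g^{\pm1}$ are integrable. Hence $R$ and $\varphi R$ are bounded operators of finite rank.

**Lemma 1.** *If $\varphi=\varphi_n$ is tame and $A=R^*\varphi R$, then*
$$\|R-P\|_2^2+\|A-P\varphi P\|_2+|\operatorname{Tr}A-N\langle\varphi\rangle|=O(N^{1/4}).$$

*Proof.* For nonzero $x,y\in[-\pi,\pi]$, let
$$a=|x|\wedge|y|,\qquad b=|x|\vee|y|,\qquad t=g(y)/g(x).$$
Tameness and $g\asymp\lambda^{-\alpha}$ give
$$|\log t|+|\varphi(x)-\varphi(y)|\le Ca^{-r}\log(b/a),\qquad t\vee t^{-1}\le C(b/a)^{|\alpha|}.$$
Now use $|e^u-1|\le|u|e^{|u|}$ and $e^u+e^{-u}-2\le u^2e^{|u|}$. They show that each of
$$(1+\varphi(x)^2)(\sqrt t-1)^2,\qquad|\varphi(x)-\varphi(y)|\,|t-1|,\qquad|\varphi(y)|(t+t^{-1}-2)$$
is at most $w:=Ca^{-4r}(b/a)^{|\alpha|}\log^2(b/a)$.

The distance from $x-y$ to $2\pi\mathbb Z$ is at least $b-a$. Thus $|D(x-y)|\le N\wedge\frac\pi{b-a}$, and so $|D(x-y)|^2\le CN^{1/4}(b-a)^{-7/4}$. The substitution $a=sb$ yields
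$$\iint|D(x-y)|^2w\le CN^{1/4}\int_0^\pi\frac{db}{b^{3/4+4r}}\int_0^1\frac{\log^2s\;ds}{s^{|\alpha|+4r}(1-s)^{7/4}}=O(N^{1/4}),\tag{7}$$
because $4r<1/4$ and $|\alpha|+4r<1$.

The operator $E=R-P$ has kernel $D(x-y)(\sqrt t-1)$. By (7), $\|E\|_2^2+\|\varphi E\|_2^2=O(N^{1/4})$. This proves the first bound. The second follows from
$$A-P\varphi P=P(\varphi E)+(\varphi E)^*P+E^*(\varphi E).$$
Finally, $\operatorname{Tr}A-N\langle\varphi\rangle=\iint|D(x-y)|^2\varphi(x)(t-1)$. After symmetrisation in $(x,y)$, this equals
$$\frac12\iint|D(x-y)|^2\Big[(\varphi(x)-\varphi(y))(t-1)+\varphi(y)(t+t^{-1}-2)\Big],$$
and (7) applies again. ∎

**Proposition 1.** *If $\varphi_n$ is tame and converges pointwise to $\varphi_\infty$, then*
$$\sqrt N\,\langle(J_n-1)\varphi_n\rangle\to\mathcal N(0,2\langle\varphi_\infty^2\rangle).$$

*Proof.* Let $T(\psi)=(\langle\psi e^{i(k-j)\lambda}\rangle)_{j,k\le N}$, and let $Bz=g^{1/2}\sum_jz_je^{ij\lambda}$ for $z\in\mathbb C^N$. Then
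$$N\langle J_n\varphi_n\rangle=Y^\top T(\varphi_n/g)Y,\qquad\operatorname{Cov}Y=T(g)=B^*B,\qquad A=BT(\varphi_n/g)B^*.$$
The operators $T(\varphi_n/g)T(g)$ and $A$ therefore have the same nonzero eigenvalues $\mu_j$. So $N\langle J_n\varphi_n\rangle$ has the law of $\sum\mu_j\xi_j^2$, with independent standard Gaussian $\xi_j$.

A unit vector $p$ in the range of $P$ satisfies $|p(\lambda)|^2\le N$. Splitting $\langle|\varphi_n||p|^2\rangle$ at $\lambda=1/N$ gives $\|P\varphi_nP\|=O(N^r)$.

For $\psi\in L^2$ with Fourier coefficients $\widehat\psi_j$,
$$N^{-1}\|P\psi P\|_2^2=\sum_{|j|<N}(1-|j|/N)|\widehat\psi_j|^2.$$
This is at most $\langle\psi^2\rangle$ and converges to it. Since $\varphi_n\to\varphi_\infty$ in $L^2$ by dominated convergence, $N^{-1}\|P\varphi_nP\|_2^2\to\langle\varphi_\infty^2\rangle$.

As $\|A-P\varphi_nP\|_2=o(\sqrt N)$, we obtain
$$\max_j|\mu_j|=o(\sqrt N),\qquad N^{-1}\sum_j\mu_j^2\to\langle\varphi_\infty^2\rangle.\tag{8}$$
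Lemma 1 also gives $\sum\mu_j=N\langle\varphi_n\rangle+o(\sqrt N)$. Lyapunov's theorem, applied to $N^{-1/2}\sum\mu_j(\xi_j^2-1)$, concludes. ∎

### 4.3. Completion of the proof

Realise all samples on one probability space. By Proposition 1, $\langle J_n\lambda^{j-r}\rangle\to\langle\lambda^{j-r}\rangle$ in probability for each integer $j\ge0$. Every subsequence has a further subsequence along which all these limits hold almost surely. Steps 1 and 2 prove convergences in probability, so there we may work along such a subsequence and fix an outcome.

The measures $\lambda^{-r}J_n\,d\lambda$ on $[0,\pi]$ then converge weakly to $\lambda^{-r}d\lambda$, since their moments converge. Let $\psi_n$ be any continuous functions with $|\psi_n|\le C\lambda^{-r/2}$ and $\psi_n\to\psi$ locally uniformly on $(0,\pi]$. Then $\lambda^r\psi_n\to\lambda^r\psi$ in $C[0,\pi]$, and therefore
$$\langle J_n\psi_n\rangle\to\langle\psi\rangle.\tag{9}$$

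**Step 1: consistency.** Put $s=v+\rho_n$. On $K_n$, Assumptions 1 and 2 give
$$cs\lambda^2\le g^n_\theta\le Cs/\lambda.\tag{10}$$
Since $g\ge c\lambda$, it follows that
$$\mathcal U_n(\theta)\ge\log s-C+cs^{-1}\langle J_n\lambda^2\rangle.$$
By (9), $\langle J_n\lambda^2\rangle\to\langle\lambda^2\rangle$ and $\mathcal U_n(\widehat\theta_n)\le\mathcal U_n(\theta_0)=O(1)$. Hence the value of $s$ at $\widehat\theta_n$ eventually stays in a compact subset of $(0,\infty)$.

Consider a subsequence along which $\widehat\theta_n\to(H,v)$, where $v\ge0$. The ratio $t_n=g/g^n_{\widehat\theta_n}$ converges locally uniformly to $t=g^\infty_{\theta_0}/(vf_H^\infty+\rho_\infty l)$. By (10), $|\log t_n|\le C(1+|\log\lambda|)$. For each $M>0$, (9) and dominated convergence give
$$0\ge\mathcal U_n(\widehat\theta_n)-\mathcal U_n(\theta_0)\ge\big\langle J_n\big((t_n\wedge M)-1\big)-\log t_n\big\rangle\longrightarrow\langle(t\wedge M)-1-\log t\rangle.$$
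Letting $M\to\infty$ shows that $\langle t-1-\log t\rangle\le0$, so $t\equiv1$. Thus $vf_H^\infty=v_0f^\infty_{H_0}$, and $(H_1)$ forces $(H,v)=\theta_0$. This proves $\widehat\theta_n\to\theta_0$.

**Step 2: the Hessian.** With $t_\theta=g/g^n_\theta$ and $\ell_\theta=\log g_\theta^n$,
$$\nabla\mathcal U_n=\langle(1-J_nt_\theta)\nabla\ell_\theta\rangle,\qquad\nabla^2\mathcal U_n=\big\langle(1-J_nt_\theta)\nabla^2\ell_\theta+J_nt_\theta\nabla\ell_\theta\nabla\ell_\theta^\top\big\rangle.$$
By (6), on a small fixed ball around $\theta_0$ each of $t_\theta$, $|\nabla\ell_\theta|^2$ and $|\nabla^2\ell_\theta|$ is at most $C\lambda^{-r/4}$. This justifies the differentiation. Together with (9) and $(H_3)$, it also gives $\nabla^2\mathcal U_n(\theta_n)\to F$ for every sequence $\theta_n\to\theta_0$. Hence $\nabla^2\mathcal U_n=F+o_P(1)$ uniformly on the segment $[\theta_0,\widehat\theta_n]$.

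**Step 3: normality.** Proposition 1 and the Cramér–Wold device give $\sqrt N\nabla\mathcal U_n(\theta_0)\to\mathcal N(0,2F)$. With $d=\widehat\theta_n-\theta_0$,
$$0\ge\mathcal U_n(\widehat\theta_n)-\mathcal U_n(\theta_0)=d^\top\nabla\mathcal U_n(\theta_0)+\tfrac12d^\top(F+o_P(1))d.$$
So $d=O_P(N^{-1/2})$. By Assumption 2, $\widehat\theta_n$ is interior to $K_n$ with probability tending to one. On that event,
$$0=\nabla\mathcal U_n(\widehat\theta_n)=\nabla\mathcal U_n(\theta_0)+(F+o_P(1))d,$$
and the theorem follows. ∎

## 5. Proof of Theorem 2

We keep the notation of Section 4. The map $Q=BT(g)^{-1/2}$ is an isometry from $\mathbb C^N$ onto the range of $B$. Let $\Pi=QQ^*$ be the orthogonal projection onto that range. The operator $R^*=g^{1/2}Pg^{-1/2}$ is an oblique projection onto the same space, so $\Pi R^*=R^*$ and $R^*\Pi=\Pi$. Since $\Pi$ and $P$ both have rank $N$,
$$\|\Pi-P\|_2^2=2\|(1-\Pi)P\|_2^2=2\|(1-\Pi)(P-R^*)\|_2^2=O(N^{1/4}).$$

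Let $\varphi=\varphi_n$ be tame and converge pointwise. The proof of Lemma 1 applies equally to $1/g$, and gives $\|R\varphi R^*-P\varphi P\|_2=O(N^{1/4})$. As $\Pi\varphi\Pi=\Pi(R\varphi R^*)\Pi$,
$$\|\Pi\varphi\Pi-P\varphi P\|_2\le O(N^{1/4})+2\|\Pi-P\|_2\|P\varphi P\|=o(\sqrt N).$$
Thus (8) holds for the eigenvalues of $\Pi\varphi\Pi$. Equivalently, the matrix
$$M(\varphi)=N^{-1/2}Q^*\varphi Q=N^{-1/2}T(g)^{-1/2}T(g\varphi)T(g)^{-1/2}$$
satisfies $\|M(\varphi)\|\to0$ and $\|M(\varphi)\|_2^2\to\langle\varphi_\infty^2\rangle$. The vector $\xi=T(g)^{-1/2}Y$ is standard Gaussian. By Lyapunov's theorem,
$$\zeta(\varphi):=\tfrac12\big(\xi^\top M(\varphi)\xi-\operatorname{Tr}M(\varphi)\big)\to\mathcal N(0,\tfrac12\langle\varphi_\infty^2\rangle).\tag{11}$$
Define $\zeta_n=\zeta(\nabla\log g^n_{\theta_0})$ componentwise. Then $\zeta_n\to\mathcal N(0,F/2)$.

Now take $\varphi_n=\sqrt N(g^n_{\theta_0+u_n/\sqrt N}/g-1)$. By (6) and $(H_3)$, this sequence is tame for large $n$ and tends to $u^\top\nabla\log g^\infty_{\theta_0}$. With $M=M(\varphi_n)$, the log-likelihood ratio is
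$$\tfrac12\xi^\top M(1+M)^{-1}\xi-\tfrac12\log\det(1+M)=\zeta(\varphi_n)-\tfrac14\|M\|_2^2+o_P(1).$$
The expansion holds because $\|M\|\to0$ and $\|M\|_2$ is bounded. Finally, $\|M\|_2^2\to u^\top Fu$, and (11) applied to $\varphi_n-u^\top\nabla\log g^n_{\theta_0}$ gives $\zeta(\varphi_n)=u^\top\zeta_n+o_P(1)$. ∎

## 6. Proof of Theorem 3

### 6.1. Properties of the pre-averaged data

**Lemma 2.** *If $k=k(n)\to\infty$ and $\rho_n\to\rho_\infty<\infty$, then $f^n_H=f_{H,k}$, $f_H^\infty=f_{H,\infty}$ and $l=2(1-\cos\lambda)$ satisfy Assumption 1 with $\alpha(H)=2H-1$.*

*Proof.* Each $\chi_k$ is nonnegative and is the characteristic function of a variable with values in $[-1,1]$. Hence $0\le\chi_k\le1$ and $|\chi_k'|\le1$. Convergence of Riemann sums gives $\chi_k\to\chi_\infty$ locally uniformly. On $(0,\pi]$,
$$\chi_k(\lambda)=\frac{\sin^2(\lambda/2)}{k^2\sin^2(\lambda/2k)}\ge\chi_\infty(\lambda)\ge\frac4{\pi^2}.$$
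By (4), $f_{H,k}=\lambda^{1-2H}b_k$, where
$$b_k(H,\lambda)=2\pi\kappa_H\frac{l(\lambda)}{\lambda^2}\Big(\chi_k(\lambda)+\lambda^{1+2H}\sum_{p\ne0}\frac{\chi_k(\lambda+2\pi p)}{|\lambda+2\pi p|^{1+2H}}\Big)\ge c.$$
For $i\le1$ and $j\le2$, the derivative $\partial_\lambda^i\partial_H^j$ of the $p$-th summand is at most $C|p|^{-1-H_-}$ in absolute value. So the functions $\partial_\lambda^i\partial_H^jb_k$ are continuous and uniformly bounded, which gives $(H_1)$ and $(H_2)$. Dominated convergence gives $(H_3)$, and $(H_4)$ is clear. Lastly, $\partial_H\log f_{H,\infty}=-2\log\lambda+O(1)$ gives $(H_5)$. ∎

**Proposition 2.** *Let $k=k(n)$ and $h=h(n)\le H_+$ be deterministic, and put $L=n/k$. Suppose that*
$$k\to\infty,\qquad\sqrt L\,(h-H_0)\to+\infty,\qquad L^{2H_0+1}/n\to\gamma\in[0,\infty).$$
*Then, with $X\sim\mathcal N(0,V(\gamma))$,*
$$\sqrt L\Big(\widehat H(k,h)-H_0,\ \frac{\widehat\sigma(k,h)-\sigma_0}{\log L}\Big)\to(X,\sigma_0X).$$

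*Proof.* The hypotheses imply $N\sim L\to\infty$. Multiply the data by $L^{H_0}$ and set $v=\nu^2L^{2H_0}$. The contrast changes by an additive constant and becomes (3), with $v_0=\sigma_0^2$, $\rho_n=\tau^2L^{2H_0+1}/n\to\gamma\tau^2$ and
$$K_n=[H_-,h]\times[\sigma_-^2L^{2(H_0-H_+)},\ \sigma_+^2L^{2(H_0-H_-)}].$$
These sets contain the required balls and $l\ge c\lambda^2$, so Theorem 1 applies. Since $\nabla g^\infty_{\theta_0}=(\sigma_0^2\dot f,f)^\top$, we have $2(F^{-1})_{11}=V(\gamma)$. The joint limit follows from
$$\log\frac{\widehat\sigma}{\sigma_0}=(\widehat H-H_0)\log L+\frac12\log\frac{\widehat v}{v_0}=(\widehat H-H_0)\log L+O_P(L^{-1/2}).\qquad∎$$

### 6.2. Completion of the proof

For the pilot, $L\sim n^{1/(2H_++1)}$ and $\gamma=0$. So $a_n(\widehat H_n-H_0)$ is tight by Proposition 2, and $e_n=m(\widehat H_n-H_0)/\Delta$ tends to zero in probability.

Put
$$x_n=\frac m\Delta(H_0-H_-+q),\qquad h_n(u)=H_-+\frac\Delta m\lceil x_n+u\rceil.$$
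By (5), $\widehat h_n=h_n(U+e_n)$. This equals $h_n(U)$ unless $|e_n|>\eta$ or $x_n+U$ lies within $\eta$ of an integer. The latter event has probability at most $2\eta$. As $\eta>0$ is arbitrary, $\widehat h_n=h_n(U)$ with probability tending to one.

The variable $U$ is independent of the data. By conditioning and dominated convergence, it suffices to prove the theorem with $\widehat h_n$ replaced by the deterministic sequence $h=h_n(u)$, for each $u\in[0,1]$.

Now $h=H_0+q+O(1/m)$, so $(h-H_0)\log n\to\delta^*$. For $k=\lfloor n^{2h/(2h+1)}\rfloor$ we have $L\sim n^{1/(2h+1)}$, and hence
$$L^{2H_0+1}/n\sim n^{-2(h-H_0)/(2h+1)}\to\gamma^*.$$
It follows that $\sqrt L\sim(\gamma^*n)^{1/(4H_0+2)}$, that $\log L\sim(\log n)/(2H_0+1)$, and that $\sqrt L(h-H_0)\to\infty$. Proposition 2 gives the stated limit. ∎

## 7. Proof of Theorem 4

### 7.1. Introduction and notations

Put $L=n^{1/(2H_0+1)}$. For $0\le u\le L^{-1/2}$, define
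$$H_u=H_0+u,\qquad\sigma_u=\sigma_0L^u(\kappa_{H_0}/\kappa_{H_u})^{1/2}.$$
Since $L^u\to1$ uniformly, this path lies in $\Theta$ for large $n$. Let $t_j=j/n$ and $z(x)=(e^{it_jx}-1)_{0\le j\le n}$. By (1), the covariance of the data at $(H_u,\sigma_u)$ is
$$\Sigma_u=\tau^2\mathrm{Id}+\int_{\mathbb R}z(x)z(x)^*\phi_u(x)\,dx,\qquad\phi_u(x)=\frac{\sigma_0^2\kappa_{H_0}}{|x|^{1+2H_0}}\Big(\frac L{|x|}\Big)^{2u}\le\frac C{|x|^{1+2H_u}}.$$
Write $S=\Sigma_u^{-1/2}$, so that $\|S\|\le1/\tau$. The score in $u$ is a centred Gaussian quadratic form with variance $\frac12\|S(\partial_u\Sigma_u)S\|_2^2$.

### 7.2. Key lemma

**Lemma 3.** *Uniformly in $0\le u\le L^{-1/2}$, we have $\|S(\partial_u\Sigma_u)S\|_2\le C\sqrt L$.*

*Proof.* For $y>0$, let
$$G_y^-=\int_{|x|\le y}Szz^*S\,\phi_u\,dx,\qquad G_y^+=\int_{|x|>y}Szz^*S\,\phi_u\,dx.$$
Both matrices lie between $0$ and $S\Sigma_uS=\mathrm{Id}$. Therefore $\|G^\pm_y\|_2^2\le\operatorname{Tr}G_y^\pm$. Since $\partial_u\phi_u=2\log(L/|x|)\phi_u$, Fubini's theorem gives
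$$\frac12S(\partial_u\Sigma_u)S=\int_0^LG_y^-\frac{dy}y-\int_L^\infty G_y^+\frac{dy}y.\tag{12}$$

*High frequencies.* We have $|z|^2\le4(n+1)$, so $\operatorname{Tr}G_y^+\le Cny^{-2H_0}$ for $y\ge1$. The second integral in (12) thus has Hilbert–Schmidt norm at most $C\sqrt nL^{-H_0}=C\sqrt L$.

*Low frequencies.* For $p\ge1$, let $z_p$ be the Taylor polynomial of $z$ at $0$ of degree $p-1$. As $|t_j|\le1$,
$$|z(x)-z_p(x)|^2\le(n+1)\frac{x^{2p}}{(p!)^2}.$$
As $z(0)=0$, the vectors $Sz_p(x)$ span a space of dimension at most $p-1$. Let $\Pi_p$ be the orthogonal projection onto it. Then $\operatorname{Tr}(\Pi_pG_y^-)\le p-1$, because $G_y^-\le\mathrm{Id}$. Hence
$$\operatorname{Tr}G^-_y\le p-1+\int_{|x|\le y}|(1-\Pi_p)S(z-z_p)|^2\phi_u\,dx\le p-1+Cn\frac{y^{2p-2H_u}}{(p!)^2},$$
with $C$ independent of $p$. We use two choices of $p$.

- For $y\le1$, take $p=1$. This gives $\operatorname{Tr}G^-_y\le Cny^{2-2H_+}$.
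- For $y\ge1$, take $p=\lceil e^2y+\log n\rceil$. Then $y^p/p!\le(ey/p)^p\le e^{-p}\le1/n$, so $\operatorname{Tr}G_y^-\le C(y+\log n)$. By monotonicity of the trace in $y$, this bound extends to all $y>0$.

Use the first bound below $y_0=n^{-1/(2-2H_+)}$ and the second above it. The first integral in (12) then has Hilbert–Schmidt norm at most
$$C\sqrt n\,y_0^{1-H_+}+C\int_{y_0}^L\big(\sqrt y+\sqrt{\log n}\big)\frac{dy}y\le C\big(1+\sqrt L+\log^{3/2}n\big)\le C\sqrt L.\qquad∎$$

### 7.3. Conclusion

Let $\mathbb P_u$ be the law of the data at $(H_u,\sigma_u)$, with density $p_u$. The norm $\|\partial_up_u\|_{L^1}$ is the mean absolute value of the score. By the Cauchy–Schwarz inequality and Lemma 3, it is at most $C\sqrt L$.

Take $u=\eta L^{-1/2}$ with $\eta\in(0,1]$ fixed and small. Then $\|p_u-p_0\|_{L^1}\le C\eta\le1$. For any disjoint events $E_0$ and $E_u$, it follows that
$$\mathbb P_0(E_0^c)+\mathbb P_u(E_u^c)\ge1-\mathbb P_0(E_0)+\mathbb P_u(E_0)\ge\frac12.\tag{13}$$
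On the other hand,
$$H_u-H_0=\frac\eta{\sqrt L},\qquad\sigma_u-\sigma_0\sim\frac{\sigma_0\eta}{2H_0+1}\frac{\log n}{\sqrt L},\qquad n^{1/(4H_u+2)}\sim\sqrt L.$$
So for small $c>0$ and large $n$, the events $E_s=\{n^{1/(4H_s+2)}|\widehat H-H_s|<c\}$, $s\in\{0,u\}$, are disjoint, whatever the estimator. The same holds for the events $\{n^{1/(4H_s+2)}|\widehat\sigma-\sigma_s|<c\log n\}$. In each case, (13) shows that one of the two error probabilities is at least $1/4$. ∎
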